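# Exact separation rates for testing the jump measure of a Lévy process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy process is observed $n$ times at distance $\Delta\le1$, with $n\Delta\to\infty$. We test a given volatility and jump measure, with unknown drift, against $L^2$-separated alternatives of Sobolev smoothness $s>1/4$ and bounded eighth moment. Under conditions on the density, activity and tails of the hypothesised jumps, which the usual parametric models satisfy, we find the minimax separation rate at every sampling frequency. This identifies the frequencies at which Ingster's rate $(n\Delta)^{-2s/(4s+1)}$ is attainable and answers a question of Reiß. At low frequency, positivity of the jump measure can improve the deconvolution rate. With a Brownian part and $\Delta=1$ the rate is $(\log n)^{-s/2}$, $(\log n)^{-3s/4}$ or $(\log n)^{-s}$, up to explicit iterated logarithms, when the hypothesised jumps have two at least Gaussian tails, a single exponential tail or bounded support. Finally, for $\Delta=1$ and every hypothesis with a Brownian part and eight moments, we characterise the Kolmogorov–Smirnov separation radius on compact intervals by a Christoffel function whose degree is of order $\log n$.

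## 1 Introduction

Once a Lévy model has been proposed for discretely recorded data, its jump measure has to be checked against the observations. Reiß [17] formulated testing problems for the characteristic triplet in a framework that runs from high to low sampling frequencies. For the jump measure he proposed a test, but left open what the best test can achieve. We take up this question.

We observe $X_0,X_\Delta,\dots,X_{n\Delta}$, where $\Delta=\Delta_n\le1$ and $T:=n\Delta\to\infty$. The increments $\Delta_k^nX$ have characteristic function $\varphi=e^{\Delta\psi}$ with
$$
\psi(u)=ibu+\int\frac{e^{iux}-1-iux}{x^2}\,\mu(dx),\qquad \mu=\sigma^2\delta_0+x^2\nu .
$$
Here $b$ is the drift, $\sigma^2$ the volatility and $\nu$ the jump measure. With $\mathcal F\mu(u)=\int e^{iux}\mu(dx)$ we have $\psi''=-\mathcal F\mu$.

Let $\Theta$ consist of all $(b,\mu)$ with $\int(1+x^6)\,d\mu\le M$, and fix $\mu_0=\sigma_0^2\delta_0+x^2\nu_0$ with $\int(1+x^6)\,d\mu_0\le M/2$. As in [17, Section 4], we test within $\Theta$
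$$
H_0:\ \mu=\mu_0\qquad\text{versus}\qquad H_1(r):\ \mu=\mu_0+g\,dx,\quad \|g\|_{H^s}\le R,\quad \|g\|_2\ge r, \tag{1.1}
$$
where $\|g\|_{H^s}^2=\frac1{2\pi}\int(1+u^2)^s|\mathcal Fg|^2$. The drift is arbitrary under both hypotheses.

The *error* of a test is the sum of its maximal error probabilities of the two kinds. We call $r_n$ the *separation rate* if for each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ such that, for large $n$,

* some test has error at most $\alpha$ against $H_1(C_\alpha r_n)$ (upper bound);
* every test has error at least $1-\alpha$ against $H_1(c_\alpha r_n)$ (lower bound).

The test in [17] attains the estimation rate $T^{-s/(2s+1)}$ for small $\Delta$, and the rate $(\log n)^{-s/2}$ for $\Delta=1$, $\sigma_0>0$. That paper raises the question whether Ingster's faster rate $T^{-2s/(4s+1)}$ from regression can be reached.

Comparing signal and noise at a single frequency overlooks two effects. The first is that many frequencies can be pooled. Section 2 shows that the rate is then governed by one equation in $|\varphi|$, which covers Ingster's rate, the mildly ill-posed rates and the logarithmic rates.

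The second effect is that $\mu\ge0$. Where the hypothesis has no jumps, an alternative can only add mass. This allows extrapolation beyond the frequencies at which $\varphi$ exceeds the noise level. Section 3 shows that it changes the rate, although no support condition is imposed on the alternatives. Section 4 describes the effect for an arbitrary jump measure in $\Theta$, using the Kolmogorov–Smirnov distance and no smoothness. Earlier work is discussed at the end of each section.

We write $\varphi_b=e^{\Delta\psi_b}$ for the characteristic function under $(b,\mu_0)$ and put $\Psi=-\operatorname{Re}\psi_0$. Constants $c,C$ and those in $\lesssim,\asymp$ may depend on $\mu_0,s,R,M$, but not on $n$, $\Delta$ or the alternative. All estimates are meant for large $n$.

## 2 Tests at arbitrary sampling frequency

### 2.1 General idea

An empirical version of $\psi''(u)$ has variance of order $T^{-1}e^{2\Delta\Psi(u)}$. If the errors decorrelate over frequency distances of order one, their squared $L^2$-norm on $[-U,U]$ fluctuates by $T^{-1}(\int_{-U}^Ue^{4\Delta\Psi})^{1/2}$. We balance this against the squared bias $U^{-2s}$ and define $U_n\to\infty$ by
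$$
U_n^{4s}\int_{-U_n}^{U_n}e^{4\Delta\Psi(u)}\,du=T^2 . \tag{2.1}
$$

**2.1 Assumption.** The measure $\nu_0$ has a density, again called $\nu_0$, which is bounded away from zero on some interval and satisfies $x^4\nu_0\in L^2$. Moreover, one of the following holds.

* **(L)** Low activity: $\sigma_0=0$ and $x\nu_0\in L^2$.
* **(H)** High activity: $\Psi(u)\asymp|u|^\beta$ for $|u|\ge1$, with some $\beta\in[1/2,2]$.

Case (L) needs no regular decay of $\varphi_0$. It contains compound Poisson processes with bounded jump density, the Gamma and variance Gamma processes, and tempered stable processes of index below $1/2$. Case (H) contains the other tempered stable processes and the normal inverse Gaussian process. It holds with $\beta=2$ whenever $\sigma_0>0$.

**2.2 Theorem.** *Grant Assumption 2.1 and let $s>1/4$. Then $U_n^{-s}$ is an upper bound for problem (1.1). It is the separation rate in case (L), and in case (H) if $\Delta\le(\log n)^{1-\beta}$.*

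The last condition always holds for $\beta\le1$. Section 3 treats the remaining frequencies.

Under (H) the integral in (2.1) lies between $U_ne^{c\Delta U_n^\beta}$ and $2U_ne^{C\Delta U_n^\beta}$. Hence
$$
U_n^{-s}\asymp T^{-2s/(4s+1)}+\Big(\frac{\Delta}{\log(e+T^2\Delta^{(4s+1)/\beta})}\Big)^{s/\beta}. \tag{2.2}
$$
This is Ingster's rate exactly when $\Delta\lesssim n^{-2\beta/(4s+1+2\beta)}$. Under (L) with $\Psi(u)=a\log(1+|u|)+O(1)$, as for Gamma processes and, with $a=0$, compound Poisson processes, the rate is $T^{-2s/(4s+4a\Delta+1)}$.

### 2.2 Test construction and properties

Put $U=\lfloor\theta U_n\rfloor$ for a small fixed $\theta>0$, and let $\rho=U^{-s}$ and $I=[-2U,2U]$. The norm
$$
\|f\|_*^2=\sum_{k=-2U}^{2U-1}\ \sup_{[k,k+1]}|f|^2
$$
dominates the $L^2$-norm and the supremum norm on $I$. Define the weight $W=e^{\Delta\Psi}$ under (L), and the constant weight $W=\exp(2\Delta\max_I\Psi)$ under (H). For small $\theta$, equation (2.1) gives
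$$
\int_IW^4\le T^2\rho^4,\qquad \|1/\varphi_0\|_*^2\lesssim\int_IW^2\lesssim U^{1/2}T\rho^2 . \tag{2.3}
$$
Under (L) we have used that $\Psi$ is Lipschitz. Under (H) we have used $2\max_I\Psi\le\min_{[U_n/2,U_n]}\Psi$.

Split the increments into three groups of size $\lfloor n/3\rfloor$. The test has two stages, with constants $K_1,K_2$.

*Stage 1.* Let $\hat\varphi$ be the empirical characteristic function of the first group, and put $\kappa^2=K_1\Delta U^{1/2}\rho^2$. Choose a rational $\hat b$ with $\|\hat\varphi/\varphi_{\hat b}-1\|_*<\kappa$. If there is none, reject.

*Stage 2.* Let $\bar Y_2$ and $\bar Y_3$ be the averages over the second and third group of
$$
Y_k(u)=\frac1\Delta\,\frac{d^2}{du^2}\,\frac{e^{iu\Delta_k^nX}}{\varphi_{\hat b}(u)} .
$$
Reject if $S=\langle\bar Y_2,\bar Y_3\rangle_{L^2[-U,U]}$ satisfies $|S|>K_2\rho^2$.

**2.3 Proposition.** *Under the assumptions of Theorem 2.2, and for suitable $K_1,K_2,C_\alpha$, this test has error at most $\alpha$ against $H_1(C_\alpha\rho)$.*

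*Proof.* We treat both hypotheses together, with $g=0$ under $H_0$. On intervals of length $L\ge1$ we use the Gagliardo–Nirenberg inequalities
$$
\|f^{(j)}\|_q\lesssim\|f\|_q^{1-j/k}\|f^{(k)}\|_q^{j/k}+\|f\|_q,\qquad
\|f'\|_4^2\lesssim\|f\|_\infty\big(\|f''\|_2+L^{-3/2}\|f\|_\infty\big), \tag{2.4}
$$
for $j<k$ and $q\in\{2,\infty\}$. The constants do not depend on $L$.

*Step 1: the first stage.* Centring the increments does not change $|\hat\varphi-\varphi|$. On a unit interval $\sup|f|^2\le2\int(|f|^2+|f'|^2)$, so $\mathbb E\sup_{[k,k+1]}|\hat\varphi-\varphi|^2\lesssim1/n$. By (2.3), the event $\|(\hat\varphi-\varphi)/\varphi_0\|_*<\kappa$ has probability at least $1-C/K_1$. On this event Stage 1 does not reject under $H_0$.

From now on we condition on the first group. We assume that the event occurs and that Stage 1 has not rejected. Put $\delta=\psi-\psi_{\hat b}$ and $h=e^{\Delta\delta}$. Then $\|h-1\|_*\le2\kappa$, and $\kappa=o(\sqrt\Delta)$ because $s>1/4$. Since $\delta$ is continuous and $\delta(0)=0$, the function $\Delta\delta$ is the principal logarithm of $h$ on $I$. Thus $\|\Delta\delta\|_*\le4\kappa$.

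*Step 2: the mean.* We have $m:=\mathbb EY_k=h''/\Delta=h(-\mathcal Fg+\Delta\delta'^2)$. On $[-U,U]$, the second inequality in (2.4) gives
$$
\|\Delta\delta'^2\|_2\lesssim\kappa\|g\|_2+\kappa^2\Delta^{-1}U^{-3/2}=o(\|g\|_2+\rho).
$$
Also $\|\mathcal Fg\|_{L^2[-U,U]}\ge\sqrt{2\pi}(\|g\|_2-R\rho)$. Consequently
$$
\|m\|_2\le\rho\ \text{ under }H_0,\qquad \|m\|_2\ge\|g\|_2\ \text{ if }\|g\|_2\ge2R\rho . \tag{2.5}
$$

*Step 3: derivatives of $h$ on $I$.* Put $\Xi=1+(\|g\|_2/\rho)^{2/3}$. By the moment bound, $\delta'',\dots,\delta^{(8)}$ are bounded. Applying (2.4) to $\delta''=-\mathcal Fg$ with $k=6$ yields
$$
\|\delta^{(4)}\|_2\lesssim\|g\|_2^{2/3}U^{1/6}+1\le\Xi,
$$
where we have again used $s>1/4$. It follows that $\|\delta'''\|_2\lesssim\Xi$. Moreover, $\|\Delta\delta'\|_q\lesssim\|\Delta\delta\|_q+\Delta\|\delta''\|_q\lesssim\sqrt\Delta$ for $q=2,\infty$.

Each $\Delta\delta^{(j)}$ with $1\le j\le4$ is therefore $O(\sqrt\Delta)$ uniformly and $O(\sqrt\Delta\,\Xi)$ in $L^2$. A product of two or more such factors is $O(\Delta\Xi)$ in $L^2$. Hence
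$$
\|h^{(j)}\|_2\lesssim\sqrt\Delta\,\Xi\quad(j=1,2,3),\qquad\|h^{(4)}\|_2\lesssim\Delta\Xi . \tag{2.6}
$$

*Step 4: the second moments.* For $|u|,|v|\le U$ let $\Gamma(u,v)=\psi_0(u-v)-\psi_0(u)-\psi_0(-v)$. Then
$$
\Sigma(u,v):=\mathbb E\big[Y_k(u)\overline{Y_k(v)}\big]=\Delta^{-2}\partial_u^2\partial_v^2\big[h(u-v)e^{\Delta\Gamma(u,v)}\big].
$$
We claim that
$$
\|\Sigma\|_{L^2([-U,U]^2)}\lesssim n\,\Xi\rho^2 . \tag{2.7}
$$

The derivatives of $\Gamma$ of orders two to four are bounded. The Cauchy–Schwarz inequality gives $|\partial_u\Gamma|^2\le2M\Psi(v)$ and $|\partial_v\Gamma|^2\le2M\Psi(u)$. Under (L), and under (H) with $\beta<1$, we have $\sigma_0=0$ and $\int|x|\nu_0<\infty$, so the first derivatives are bounded as well. Note that $|e^{\Delta\Gamma}|=|\varphi_0(u-v)|e^{\Delta\Psi(u)+\Delta\Psi(v)}$. Under (H), the factor 2 in the definition of $W$ absorbs all powers of $\Delta\max_I\Psi$.

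It follows that every derivative of $e^{\Delta\Gamma}$ of order one to four is $O(\sqrt\Delta\,W(u)W(v))$. By (2.6), each term of the Leibniz expansion in which $h$ is differentiated is bounded by
$$
\Delta\Xi\,W(u)W(v)\,a(u-v)\quad\text{for some }a\text{ with }\|a\|_2\lesssim1. \tag{2.8}
$$

It remains to bound $\partial_u^2\partial_v^2e^{\Delta\Gamma}$. This equals $e^{\Delta\Gamma}$ times a sum over the partitions of the four derivatives, with one factor $\Delta\,\partial\Gamma$ for each block.

Under (H), the partition with one block contributes $\Delta\mathcal F[x^4\nu_0](u-v)$, which satisfies (2.8). The other terms are bounded by $C\Delta^p|\varphi_0(u-v)|W(u)W(v)$, where $p=3/2$ for $\beta\ge1$ and $p=2$ for $\beta<1$. They satisfy (2.8) because $\|\varphi_0\|_2\lesssim\Delta^{-1/(2\beta)}$ and $\beta\ge1/2$.

Under (L), let $a=\sum_{j=1}^4|\mathcal F[x^j\nu_0]|\in L^2\cap L^\infty$. A mixed derivative of $\Gamma$ is bounded by $a(u-v)$. A pure $u$-derivative is bounded by $a(u-v)+a(u)$, and a pure $v$-derivative by $a(u-v)+a(v)$. Every term is thus at most $C\Delta W(u)W(v)\big(a(u-v)+a(u)a(v)\big)$.

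Finally,
$$
\iint W(u)^2W(v)^2a(u-v)^2\le\|a\|_2^2\int W^4,\qquad\Big(\int W^2a^2\Big)^2\le\|a\|_4^4\int W^4 .
$$
Together with (2.3), this proves (2.7).

*Step 5: conclusion.* The covariance operator of $Y_k$ is dominated by the operator with kernel $\Sigma$. Independence of the groups and (2.7) give
$$
\mathbb ES=\|m\|_2^2,\qquad\mathbb E|S-\mathbb ES|^2\lesssim\|m\|_2^2\,\Xi\rho^2+\Xi^2\rho^4 .
$$
Under $H_0$ this implies $\mathbb E|S|^2\lesssim\rho^4$. If $\|g\|_2=t\rho$ with $t$ large, then (2.5) gives $\mathbb ES\ge t^2\rho^2$, and the variance is at most $Ct^{-4/3}(\mathbb ES)^2$. Choose $K_1$, $K_2$ and then $C_\alpha$ large, and apply Chebyshev's inequality. ∎

### 2.3 The lower bound

The density of the increments can be very small and irregular, which obstructs a direct $\chi^2$-calculation. We therefore disclose extra information that confines the noise to a bounded interval while retaining enough of its smoothing effect.

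**2.4 Proposition.** *In the cases named in Theorem 2.2, $U_n^{-s}$ is a lower bound.*

*Proof. Step 1: a more informative experiment.* A change of scale affects only constants. We may thus assume that $\nu_0\ge\lambda/40$ on an interval $x_0+[-20,20]$ not containing zero, for some $\lambda>0$. Under $H_0$ an increment has the form
$$
Z+\sum_{i=1}^N(x_0+\xi_i).
$$
Here $N$ is Poisson with mean $\lambda\Delta$, the $\xi_i$ are uniform on $[-20,20]$, $Z$ is infinitely divisible, and all are independent.

Under the alternatives the $\xi_i$ have density $(1+\eta)/40$, where $\eta$ is odd, supported in $[-5,5]$ and bounded by one. Then $g=\lambda x^2\eta(x-x_0)/40$ and $0\le\mu\le2\mu_0$, so the alternative lies in $\Theta$.

Let $\omega$ be a random element such that $(Z,\omega)$ is independent of $N$ and the $\xi_i$, and such that $|Z-z(\omega)|\le1$ for some function $z$. It is chosen in Steps 3 and 4. Put
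$$
w(u)=\mathbb E\big|\mathbb E[e^{iuZ}\mid\omega]\big|^2 .
$$
For every increment we disclose $\omega$, $N$ and $Z-z(\omega)+\sum_{i\le N}\xi_i$. Let $Q_\eta$ be the law of this triple, and let $L_\eta=dQ_\eta/dQ_0$.

On $\{N=0\}$ we have $L_\eta=1$. Given $N=1$ and $\omega$, the perturbation of the density lives on $[-6,6]$, where the null density equals $1/40$. Plancherel's identity gives
$$
\mathbb E_0\big[(L_\eta-1)(L_{\eta'}-1);N=1\big]=\frac{P(N=1)}{80\pi}\int\mathcal F\eta\,\overline{\mathcal F\eta'}\,w . \tag{2.9}
$$

Given $N=k\ge2$, the variable $L_\eta-1$ is the sum, over the nonempty sets $D\subseteq\{1,\dots,k\}$, of the conditional expectations of $\prod_{i\in D}\eta(\xi_i)$. The $L^2$-norm of such a term increases if we disclose all but two of the $\xi_i$. We keep at least one index of $D$ hidden. What remains is $\eta*\eta$ or $\eta*\mathbf 1_{[-20,20]}$, convolved with the conditional law of $Z-z(\omega)$. This function lives on $[-26,26]$, where the corresponding null density is bounded below. Since $\mathbb E[4^N;N\ge2]\lesssim\Delta$, we obtain
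$$
\mathbb E_0\big[(L_\eta-1)^2;N\ge2\big]\lesssim\Delta\int\Big(|\mathcal F\eta|^4+\frac{|\mathcal F\eta|^2}{1+u^2}\Big)w . \tag{2.10}
$$
Let $\tilde Q_\eta$ be the probability measure equal to $Q_\eta$ on $\{N\le1\}$ and to $Q_0$ on $\{N\ge2\}$. Then (2.10) bounds the squared Hellinger distance $H^2(Q_\eta,\tilde Q_\eta)$.

*Step 2: the prior.* Let $U\asymp U_n$ be an integer and $k=\lfloor U/100\rfloor$. Convolve a fixed even Gevrey density on $[-\frac14,\frac14]$ with $k$ uniform densities on $[-\frac1{4k},\frac1{4k}]$. This gives an even density $\zeta$ on $[-\frac12,\frac12]$ with
$$
|\mathcal F\zeta(v)|\lesssim e^{-|v|^{3/4}}\ \text{ for all }v,\qquad|\mathcal F\zeta(v)|\lesssim e^{-k}e^{-|v|^{3/4}}\ \text{ for }|v|\ge U/8 . \tag{2.11}
$$
Put $\gamma=\mathbf 1_{[-4,4]}*\zeta$. Suppose that we have a set $\mathcal J\subseteq\{1,\dots,U\}$ and numbers $w_j>0$, $j\in\mathcal J$, with
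$$
\int|\mathcal F\gamma(u-j)|\,(1+|u-j|^2)\,w(u)\,du\lesssim w_j,\qquad\sum_{j\in\mathcal J}w_j^{-2}=T^2U^{-4s}. \tag{2.12}
$$
For small $\varepsilon>0$ and independent random signs $e_j$ define
$$
\eta(x)=\gamma(x)\sum_{j\in\mathcal J}e_ja_j\sin(jx),\qquad a_j=\frac{\varepsilon U^s}{Tw_j}.
$$
The second relation in (2.12) gives
$$
\sum a_j^2=\varepsilon^2U^{-2s},\qquad T^2\sum a_j^4w_j^2=\varepsilon^4,\qquad Tw_j\ge1 .
$$

We have $\gamma=1$ on $[-\pi,\pi]$, and the derivatives of $\gamma$ are bounded uniformly in $k$. Hence $\|g\|_2\gtrsim\varepsilon U^{-s}$ and $\|g\|_{H^s}\lesssim\varepsilon$. The Salem–Zygmund bound for random trigonometric polynomials gives $\mathbb E\|\eta\|_\infty\lesssim(\sum a_j^2\log U)^{1/2}\lesssim\varepsilon$. We condition the prior on $\|\eta\|_\infty\le1$, an event of probability at least $1-C\varepsilon$.

The sum $\sum_j|\mathcal F\gamma(u\pm j)|$ is bounded and $w$ is even. Hölder's inequality and (2.12) therefore give, for real $c_j$ and $q\in\{2,4\}$,
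$$
\int\Big|\mathcal F\Big[\gamma\sum c_j\sin(j\,\cdot)\Big]\Big|^qw\lesssim\sum|c_j|^qw_j . \tag{2.13}
$$
The same holds with $w/(1+u^2)$ and $w_j/j^2$ in place of $w$ and $w_j$. By (2.10) and the Cauchy–Schwarz inequality,
$$
nH^2(Q_\eta,\tilde Q_\eta)\lesssim T\sum a_j^4w_j+T\sum a_j^2w_jj^{-2}\lesssim\varepsilon^2 .
$$

Let $\tilde L_\eta=d\tilde Q_\eta/dQ_0$. By (2.9) and (2.13), $(\mathbb E_0\tilde L_\eta\tilde L_{\eta'})^n\le\exp(e^\top Ge')$ for a matrix $G$ with $0\le G\le CT\operatorname{diag}(a_j^2w_j)$. Its Hilbert–Schmidt norm is $O(\varepsilon^2)$. Comparison with Gaussian vectors gives, for unconditioned signs,
$$
\mathbb E\exp(e^\top Ge')\le\det(\mathrm{Id}-G^2)^{-1/2}\le1+C\varepsilon^4 .
$$
The mixture of the $\tilde Q_\eta^{\otimes n}$ is thus within $\chi^2$-distance $O(\varepsilon)$ of $Q_0^{\otimes n}$. The mixture of the $Q_\eta^{\otimes n}$ is then within total variation $O(\sqrt\varepsilon)$ of $Q_0^{\otimes n}$. This proves the proposition, provided (2.12) can be arranged.

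*Step 3: case (L).* Let $Z_i$ be the sum of the jumps in $Z$ with modulus in $(2^{-i-1},2^{-i}]$, and let $\phi_i$ be its characteristic function. Since $x\nu_0\in L^2$, the number of these jumps is Poisson with mean $\lambda_i\lesssim2^{i/2}$. Call $i$ *bad* if this number exceeds $2^{3i/4}$. Fix $i_0$ so large that $\sum_{i\ge i_0}2^{-i/4}\le1$ and that $\pi_i:=P(i\text{ bad})\le\exp(-2^{3i/4})$ for $i\ge i_0$.

Let $\omega$ record the jumps of modulus above $2^{-i_0}$, the bad indices $i\ge i_0$, and the corresponding $Z_i$. The unrecorded jumps sum to at most one in modulus. By independence and $|\phi_i|\ge e^{-2\lambda_i}$,
$$
w\le\prod_{i\ge i_0}\big(|\phi_i|^2+C\pi_i\big)\le\prod_{i\ge i_0}|\phi_i|^2\big(1+C\pi_ie^{4\lambda_i}\big)\lesssim|\varphi_0|^2 .
$$
Because $\Psi'\in L^2$, we have $|\varphi_0(u)|\le|\varphi_0(j)|e^{C|u-j|^{1/2}}$. By (2.1) and (2.11), condition (2.12) holds with $U=\lceil U_n\rceil$, $\mathcal J=\{1,\dots,U\}$ and suitable $w_j\asymp|\varphi_0(j)|^2$.

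*Step 4: case (H).* Put $E=\Delta U_n^\beta$. Equation (2.1) gives $E\lesssim\log n$. Together with $\Delta\le\min(1,(\log n)^{1-\beta})$, this implies $E\lesssim U_n$.

Take $U=\lceil KU_n\rceil$ with a large constant $K$, and let $\mathcal J=[U/2,U]\cap\mathbb N$. Choose the $w_j$ equal and satisfying the second relation in (2.12). By (2.1), $w_j\gtrsim e^{-C_1E}$, with $C_1$ independent of $K$.

The functions $\chi_i=\mathbf 1_{[i-1/2,\,i+1/2]}*\zeta$, $i\in\mathbb Z$, sum to one. Define $\omega$ by $P(\omega=i\mid Z)=\chi_i(Z)$, so that $|Z-\omega|\le1$, and let $p_i=P(\omega=i)$. For $|u|\ge U/4$, Fourier inversion and (2.11) give
$$
\big|\mathbb E[e^{iuZ}\chi_i(Z)]\big|\le\min(p_i,\vartheta),\qquad\vartheta=C\big(e^{-k}+e^{-c\Delta U^\beta}\big).
$$
Since $Z$ has bounded variance, $\sum\sqrt{p_i}\lesssim1$. Thus $w(u)\le\sum_i\min(p_i,\vartheta)\lesssim\sqrt\vartheta$ for these $u$. For $|u|<U/4$ we use $w\le1$ and $|u-j|\ge U/4$. The integral in (2.12) is therefore $O(\sqrt\vartheta+e^{-k})$, and this is $O(e^{-C_1E})$ when $K$ is large. ∎

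### 2.4 Discussion

Quadratic statistics and random sign priors are due to Ingster, see [9], and [7] treats continuously observed Poisson processes. Equation (2.1) is the analogue of the rate equation for Gaussian inverse problems in Laurent, Loubes and Marteau [11] and Ingster, Sapatinas and Suslina [8]. Butucea [2] treats deconvolution with a known error law. In our problem the error law changes with the alternative and contains an unknown drift. Stage 1 deals with this nonlinearity, and the product of independent averages makes the bias correction mentioned in [17] unnecessary. For minimax estimation from discrete observations see [5, 10, 14].

The threshold $1/4$ reflects the moment bound. Let $g\ge0$ be a bump at $T^{1/8}$ with mass $\varepsilon T^{-3/4}$ and width $T^{-3/(4s+2)}$. For small $\varepsilon$ this alternative is admissible, and with probability $1-O(\varepsilon)$ it produces no extra jump. Its $L^2$-norm is of order $T^{-3s/(4s+2)}$, which exceeds Ingster's rate for $s<1/4$.

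## 3 Low frequencies and the tails of the hypothesis

### 3.1 General idea

We now assume (H) with $\beta>1$ and $\Delta\ge(\log n)^{1-\beta}$. Put
$$
\ell=\log n,\qquad V=(\ell/\Delta)^{1/\beta},\qquad B=\ell/V,\qquad A=\sqrt\ell/V .
$$
Then $V\asymp U_n$ and $\sqrt\ell\le V\le\ell$, so that $A\le1\le B$.

The data determine $\mathcal F\mu$ with polynomial accuracy on a band of width of order $V$. An undetectable perturbation must have a Fourier transform of size $n^{-c}$ there. A wave with a Gaussian envelope and frequency of order $V$ achieves this, but it keeps $\mu$ positive only if $\nu_0$ has sufficiently heavy tails on both sides. Otherwise the perturbation may be forced to oscillate faster.

**3.1 Theorem.** *Grant Assumption 2.1 in case (H) with $\beta>1$. Let $s>1/4$ and $(\log n)^{1-\beta}\le\Delta\le1$. The separation rate for (1.1) is*

1. *$V^{-s}$, if $\nu_0(x)\ge ce^{-Cx^2}$ for all $x$;*
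2. *$\max\big(V,\sqrt{\ell V/\log\ell}\big)^{-s}$, if the support of $\nu_0$ is bounded below and $e^{-Cx}\le\nu_0(x)\le e^{-cx}$ for large $x$, or if this holds for the mirror image of $\nu_0$;*
3. *$\big(\ell/\log(eB)\big)^{-s}$, if $\nu_0$ has bounded support.*

For $\sigma_0>0$ and $\Delta=1$ this gives the following rates.

| Jumps under $H_0$ | Example | Separation rate |
|---|---|---|
| two tails, at least Gaussian | Merton and Kou models | $(\log n)^{-s/2}$ |
| a single exponential tail | perturbed risk process with exponential claims | $(\log n)^{-3s/4}(\log\log n)^{s/2}$ |
| bounded | uniform jumps | $(\log n)^{-s}(\log\log n)^{s}$ |

### 3.2 Reduction to a frequency band

The next two lemmas use only $\Psi(u)\asymp|u|^\beta$ for $|u|\ge1$ and the present range of $\Delta$. No density is required.

**3.2 Lemma.** *There are $c_0\in(0,1)$ and $K_0>0$ with the following properties.*

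*(a) Some sequence of tests has error tending to zero against the set of all $(b,\mu)\in\Theta$ that violate*
$$
|\mathcal F(\mu-\mu_0)(u)|\le e^{-c_0\ell}\quad\text{for all }|u|\le c_0V. \tag{3.1}
$$

*(b) Suppose that $(0,\mu)\in\Theta$, $\mu\ge\mu_0/2$ and*
$$
|\mathcal F(\mu-\mu_0)(u)|\le e^{-K_0\ell}\quad\text{for all }|u|\le K_0V. \tag{3.2}
$$
*Then the laws of the observations under $(0,\mu)$ and $(0,\mu_0)$ are at total variation distance $O(1/n)$.*

*Proof.* (a) Use Stage 1 with $\kappa=n^{-1/4}$ and $U=\lfloor cV\rfloor$, where $c$ is so small that $|\varphi_0|\ge n^{-1/8}$ on $[-2U,2U]$. Then $\mathbb E\|(\hat\varphi-\varphi)/\varphi_0\|_*^2\lesssim\ell n^{-3/4}=o(\kappa^2)$.

We argue as in Step 1 of Proposition 2.3. Outside an event of vanishing probability, $H_0$ is not falsely rejected, and acceptance implies $|\delta|\le4\kappa/\Delta\le4\ell n^{-1/4}$ on $[-2U,2U]$. Since $\delta'''$ is bounded, (2.4) then gives $|\delta''|\le n^{-1/13}$ there. This implies (3.1) for small $c_0$.

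(b) For $|u|\le K_0V$ we have $|\varphi-\varphi_0|\le|\psi-\psi_0|\le u^2e^{-K_0\ell}$. For larger $|u|$ both characteristic functions are bounded by $e^{-\Delta\Psi/2}\le e^{-c\ell|u/V|^\beta}$. If $K_0$ is large, the densities of one increment therefore differ by at most $n^{-3}$. Chebyshev's inequality outside $[-n,n]$ bounds their total variation distance by $Cn^{-2}$. ∎

Let $k_A$ denote the density of $N(0,A^2)$.

**3.3 Lemma.** *Put $c_1=c_0^2/10$, and let $(b,\mu)\in\Theta$ satisfy (3.1). If $x_0\in\mathbb R$ and $F$ is entire with $|F(z)|\le\exp(c_1\ell+c_1V|z-x_0|)$, then*
$$
\Big|\int F(x)\,k_A(x-x_0)\,(\mu-\mu_0)(dx)\Big|\le e^{-c_1\ell}.
$$

*Proof.* Condition (3.1) is invariant under translation of $\mu-\mu_0$, so let $x_0=0$. Put $f=Fk_A$. Since $A^2V^2=\ell$,
$$
\int|f(x+iy)|\,dx\le2\exp\big(2c_1\ell+c_1V|y|+y^2/(2A^2)\big).
$$
Taking $y=0$ gives $|\mathcal Ff|\le2e^{2c_1\ell}$. Moving the contour to $|y|=c_0B$ gives
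$$
|\mathcal Ff(u)|\le2\exp\big(3c_1\ell+c_0^2\ell/2-c_0B|u|\big).
$$
In Parseval's formula we use the first bound for $|u|\le c_0V$ and the second elsewhere. The result is at most $C\ell e^{(2c_1-c_0)\ell}+Ce^{(3c_1-c_0^2/2)\ell}\le e^{-c_1\ell}$. ∎

### 3.3 Proof of Theorem 3.1

*Upper bounds.* Proposition 2.3 covers case 1, and also case 2 when $\log\ell>B$. In the other cases, by Lemma 3.2(a), it suffices to bound $\|g\|_2$ for alternatives satisfying (3.1). Call a quantity *negligible* if it is $O(\ell^{-p})$ for every $p$. Positivity of $\mu$ gives
$$
|g|\le g+2x^2\nu_0 . \tag{3.3}
$$

First we remove the tails. Let $I_0$ be an interval of length $O(\log\ell)$ with $\mu_0(I_0^c)\le\ell^{-s-1}$. Take $f:\mathbb R\to[0,1]$ with uniformly bounded derivatives, equal to zero on $I_0$ and to one at distance at least one from $I_0$. By (3.1) and the rapid decay of $\mathcal F(1-f)$, the integral $\int fg$ is negligible. Then (3.3) gives $\|fg\|_1\lesssim\ell^{-s-1}$. Splitting the frequencies at $\ell$ yields
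$$
\|fg\|_2\lesssim\sqrt\ell\,\|fg\|_1+\ell^{-s}\|fg\|_{H^s}\lesssim\ell^{-s}.
$$
This is at most of the claimed order, so it remains to bound $g$ within distance one of $I_0$.

We use cut-offs $\chi=\chi_0*k_A$. Here $0\le\chi_0\le1$ has uniformly bounded derivatives, is supported in $[-CB,CB]$, and equals one on an interval of length at least one. On that interval $\chi\gtrsim1$. Integrating Lemma 3.3 over $x_0$ gives, for some $c_2>0$,
$$
\int F\chi g\ \text{ is negligible whenever $F$ is entire and }|F(z)|\le e^{c_2\ell+c_2V|z|}. \tag{3.4}
$$

*Case 3.* Let $I_0=[-a,a]$ contain the support of $\mu_0$, and let $\chi_0=1$ on $[-a-1,a+1]$. Put $m=\lfloor c\ell/\log(eB)\rfloor$ with $c$ small, and $U=m/(3a)$. For $|u|\le U$,
$$
\sum_{j\le2m}\frac{|uz|^j}{j!}\le\max\Big(1,\frac{U}{c_2V}\Big)^{2m}e^{c_2V|z|}\le(eB)^{2m}e^{c_2V|z|}\le e^{c_2\ell+c_2V|z|}.
$$
Thus (3.4) applies to the Taylor polynomial of $e^{iux}$ of degree $2m-1$. It also applies to the bound $(ux)^{2m}/(2m)!$ for the remainder. By (3.3), up to negligible terms,
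$$
|\mathcal F(\chi g)(u)|\le\int\frac{(ux)^{2m}}{(2m)!}\,\chi|g|\le2M\frac{(Ua)^{2m}}{(2m)!}\le2Me^{-m},
$$
which is itself negligible. As $\|\chi g\|_{H^s}\lesssim1$, we conclude that $\|\chi g\|_2\lesssim U^{-s}$.

*Case 2 with $\log\ell\le B$.* Let $D=C\log\ell$ with $C$ large. Translate $g$ and $\mu_0$ so that the support of $\mu_0$ begins at $2D$. Then $I_0=[2D,3D]$ is admissible, and $g\ge0$ on $(-\infty,2D)$. Let $\chi_0=1$ on $[D,4D]$.

The functions $\cos(t\sqrt z)$ and $\cos(t\sqrt{z-D})$ are entire. Both are bounded by $\exp\big(t\sqrt B\,(1+(|z|+D)/B)\big)$. Hence (3.4) applies to them for $0\le t\le t_0:=c\ell/\sqrt B$. The second function, with $t=t_0$, gives
$$
\int_{-\infty}^D\cosh\big(t_0\sqrt{D-x}\big)\,\chi g\,dx\le1+\|g\|_1\lesssim1 .
$$
The integrand is nonnegative. For $x<0$ and $t\le t_0/2$ we have
$$
\cosh(t\sqrt{-x})\le2e^{-t_0/2}\cosh\big(t_0\sqrt{D-x}\big).
$$
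The negative half-line thus makes a negligible contribution to $\int\cos(t\sqrt x)\chi g$. By (3.4), the integral over the positive half-line is negligible too.

Put $G(y)=|y|\,(\chi g)(Dy^2)$. Its Fourier transform is
$$
\mathcal FG(v)=D^{-1}\int_0^\infty\cos\big(v\sqrt{x/D}\big)\,\chi g\,dx .
$$
This is bounded everywhere and negligible for $|v|\le t_0\sqrt D/2$. Fix $\zeta\in C_c^\infty((0,\infty))$ with $\zeta=1$ on $[1,2]$. Then $\mathcal F(\zeta G)$ is negligible for $|v|\le t_0\sqrt D/4$. Scaling and the fixed diffeomorphism $y\mapsto y^2$ give $\|\zeta G\|_{H^s}\lesssim D^{s-1/2}$. Therefore
$$
\|g\|_{L^2[D,4D]}\lesssim\sqrt D\,\|\zeta G\|_2\lesssim\big(\sqrt D/t_0\big)^s\asymp(\ell V/\log\ell)^{-s/2}.
$$

*Lower bounds.* By Lemma 3.2(b), it suffices to find $g$ satisfying (3.2), $|g|\le x^2\nu_0/2$ and $\|g\|_{H^s}\le R$, with $\|g\|_2$ of the claimed order. Below, $K$ is a large constant, and then $\varepsilon$ is chosen small.

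*Case 1.* Take $g=\varepsilon U^{-s}x^2e^{-Cx^2}\cos(Ux)$ with $U=KV$. For $|u|\le U/2$ we have $|\mathcal Fg(u)|\le e^{-cU^2}\le e^{-cK^2\ell}$. The other requirements are immediate.

*Case 3.* Let $x^2\nu_0$ be bounded away from zero on $[x_1,x_1+d]$. Put $m=\lceil K\ell/\log(eB)\rceil$ and $h=d/(m+1)$. With a fixed smooth bump $\zeta$ on $[0,1]$ define
$$
G(x)=\sum_{j=0}^m(-1)^j\binom mj\,\zeta\Big(\frac{x-x_1}h-j\Big),\qquad g=\varepsilon m^{-s}\frac G{\|G\|_2}.
$$
The summands have disjoint supports. Hence $\|G\|_2\asymp2^mm^{-3/4}$, $\|G\|_\infty\asymp2^mm^{-1/2}$ and $\|G\|_{H^s}\lesssim m^s\|G\|_2$. It follows that $\|g\|_\infty\lesssim\varepsilon m^{1/4-s}$ and $\|g\|_{H^s}\lesssim\varepsilon$. For $|u|\le K_0V$ we have $|hu|\le(eB)^{-1/2}$, and so
$$
|\mathcal Fg(u)|\lesssim|1-e^{ihu}|^m\le e^{-K\ell/2}.
$$

*Case 2.* After a translation, the required pointwise bound follows from $|g(x)|\le ce^{-Cx}\mathbf 1_{\{x>0\}}$. Put
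$$
x_0=\min(B,c'\log\ell),\qquad t=K\ell/\sqrt B,\qquad U=t/\sqrt{x_0}\asymp\max\big(V,\sqrt{\ell V/\log\ell}\big).
$$
With an integer $p>s+2$ let
$$
g(x)=\varepsilon U^{-s}A^{-1/2}\Big(\frac x{x_0}\Big)^{p-1/2}e^{-(x-x_0)^2/(2A^2)}\cos(t\sqrt x)\,\mathbf 1_{\{x>0\}} .
$$

On $[x_0,x_0+A]$ the phase has derivative of order $U$, and $UA\ge\sqrt\ell$. Thus $\|g\|_2\gtrsim\varepsilon U^{-s}$. Each differentiation multiplies the envelope by at most $CU(1+x_0/x)(1+|x-x_0|/A)$. Interpolation between integer orders gives $\|g\|_{H^s}\lesssim\varepsilon$. Since $A^{-1/2}\le V^{1/4}\le U^{1/4}$, we also have $|g(x)|\lesssim\varepsilon U^{1/4-s}e^{Cx_0}e^{-Cx}$. This is the required pointwise bound when $c'$ is small.

To verify (3.2), substitute $x=Bz^2$. Up to a factor bounded by a power of $\ell$, $\mathcal Fg(u)$ equals
$$
\int_{\mathbb R}z^{2p}\exp\Big(\ell\Big[i\frac uVz^2+iKz-\frac12\Big(z^2-\frac{x_0}B\Big)^2\Big]\Big)\,dz .
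$$
Move the contour to $z=\xi+i$, $\xi\in\mathbb R$. For $|u|\le K_0V$ the real part of the bracket is at most
$$
2K_0|\xi|-K-\tfrac12\big(\xi^2-1-x_0/B\big)^2+2\xi^2\le C-K-\xi^2,
$$
with $C$ depending only on $K_0$. A large $K$ gives (3.2). ∎

### 3.4 Discussion

The rate $(\log n)^{-s/2}$ of [17, Section 4.3] is thus optimal for the Merton and Kou models, but not in cases 2 and 3. The improved tests use the empirical characteristic function only on the usual band. The gain comes from (3.3).

The rate $(\log\log n/\log n)^s$ appears in Meister [13] for deconvolving a density that is known to have compact support. In Theorem 3.1 only the hypothesis has this property. The idea that positivity permits super-resolution is developed by Donoho, Johnstone, Hoch and Stern [4]. We are not aware of an earlier appearance of the exponent $3/4$ in inference for Lévy processes.

## 4 Kolmogorov–Smirnov separation for a general jump measure

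### 4.1 The Christoffel function

Problem 4 of [17] asks for Kolmogorov–Smirnov tests on the jump measure. We consider $\Delta=1$ and $\sigma_0>0$, and we drop all conditions on densities, smoothness and tails, apart from the moment bound defining $\Theta$. For a compact interval $J$ of positive length put
$$
d_J(\mu,\mu_0)=\sup\{|\mu(I)-\mu_0(I)|:\ I\subseteq J\text{ an interval}\}.
$$
If $0\notin J$, this is equivalent to the same distance between $\nu$ and $\nu_0$. Define
$$
\tau_m(dy)=e^{-y^2/2}\big(\mu_0(dy)+e^{-m}dy\big),\qquad\lambda_m(x)=\min\Big\{\int p^2\,d\tau_m:\ \deg p\le m,\ p(x)=1\Big\},
$$
and let $\Lambda_m=\max_J\lambda_m$. The Christoffel function $\lambda_m$ is continuous in $x$ and decreases in $m$.

We use two classical facts on Gauss quadrature and the Chebyshev–Markov–Stieltjes inequalities, see [6, Chapter I] or [1, Chapter 2]. For all but finitely many $x$:

* **(Q)** There is a finitely supported positive measure with mass $\lambda_m(x)$ at $x$ and the same moments as $\tau_m$ up to order $2m$.
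* **(P)** There are polynomials $P_\pm$ of degree at most $2m$ with $P_-\le\mathbf 1_{(-\infty,x)}\le\mathbf 1_{(-\infty,x]}\le P_+$ and $\int(P_+-P_-)\,d\tau_m=\lambda_m(x)$.

**4.1 Theorem.** *Let $\Delta=1$, $\sigma_0>0$ and $\int(1+x^6)\,d\mu_0\le M/2$. There are $c,C>0$, depending on $\mu_0$, $M$ and $J$, such that the following holds for testing $\mu=\mu_0$ within $\Theta$.*

1. *Some sequence of tests has error tending to zero against $d_J(\mu,\mu_0)\ge C\Lambda_{\lfloor c\log n\rfloor}$.*
2. *Every sequence of tests has error at least $1-o(1)$ against $d_J(\mu,\mu_0)\ge\frac14\Lambda_{\lceil C\log n\rceil}$.*

*Proof.* Lemmas 3.2 and 3.3 apply with $\beta=2$, $V=\sqrt\ell$ and $A=1$.

For the first claim, let $m=\lfloor c\ell\rfloor$ and suppose that $\mu$ satisfies (3.1). The polynomials in (P) satisfy $|P_\pm|\le1+P_+-P_-$. The Lebesgue part of $\tau_m$ therefore gives $\int|P_\pm|e^{-y^2/2}dy\lesssim e^m$. By Nikolskii's inequality, $|P_\pm|\le e^{Cm}$ on $[-\sqrt m,\sqrt m]$. The Bernstein–Walsh inequality extends this to
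$$
|P_\pm(z)|\le e^{Cm}\big(1+2|z|/\sqrt m\big)^{2m}\le e^{Cm+4\sqrt m|z|},\qquad z\in\mathbb C .
$$
For small $c$, Lemma 3.3 applies to $P_\pm$. Put $H(x)=\int_{(-\infty,x]}e^{-y^2/2}\,d(\mu-\mu_0)$. Positivity of $\mu$ and $\mu_0$ yields
$$
H(x)\le\int P_+e^{-y^2/2}\,d(\mu-\mu_0)+\int(P_+-P_-)e^{-y^2/2}\,d\mu_0\le Ce^{-c_1\ell}+\lambda_m(x).
$$
The same bound holds for $-H(x)$. By one-sided limits it extends to $|H(x)|$ and $|H(x-)|$ at every $x$.

Nikolskii's inequality on $J$ gives $\Lambda_m\gtrsim e^{-m}m^{-2}$, which exceeds $e^{-c_1\ell}$ for small $c$. Integration by parts against $e^{y^2/2}$ on $J$ now shows $d_J(\mu,\mu_0)\lesssim\Lambda_m$. The claim follows from Lemma 3.2(a).

For the second claim, let $m=\lceil C\ell\rceil$. Choose $x\in J$ such that $\lambda_m(x)\ge\Lambda_m/2$, $\mu_0(\{x\})=0$ and (Q) holds. With the measure $\tau'$ from (Q) put
$$
\mu=\mu_0+\tfrac12\big(\tau'-e^{-y^2/2}\mu_0\big).
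$$
Then $\mu\ge\mu_0/2$ and $d_J(\mu,\mu_0)\ge\mu(\{x\})\ge\Lambda_m/4$. The moments of $\mu$ up to order six differ from those of $\mu_0$ by $O(e^{-m})$, so $(0,\mu)\in\Theta$. Since $\int y^{2m}d\tau_m\le(C'm)^m$, Taylor's formula gives
$$
|\mathcal F(\mu-\mu_0)(u)|\lesssim e^{-m}+\frac{u^{2m}}{(2m)!}\int y^{2m}d\tau_m\le e^{-m}+(C''u^2/m)^m .
$$
For large $C$ this implies (3.2), and Lemma 3.2(b) concludes the proof. ∎

### 4.2 Discussion and extensions

Kolmogorov–Smirnov tests for jump measures follow from the Donsker theorems of Nickl and Reiß [15] and Coca [3] at low frequency without a Brownian part, and of Nickl, Reiß, Söhl and Trabs [16] at high frequency. Theorem 4.1 concerns low frequency with a Brownian part, which these results exclude. Lindsay and Basak [12] discuss the Christoffel function as a bound on what moments reveal about a distribution function. Wu and Yang [18] use Gauss quadrature for Gaussian mixtures.

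The term $e^{-m}dy$ in $\tau_m$ represents the sampling error. If $\mu_0$ has finite support disjoint from $J$, a polynomial vanishing on this support shows $\Lambda_m\lesssim e^{-m}$. The radius is then polynomial in $n$, as it is for the kurtosis test for the presence of jumps in [17, Section 3.1]. Theorem 4.1 fixes the degree only up to a constant factor, so it determines logarithmic rates but not the exponents of polynomial ones.

The test of Section 2 requires $s$ to be known. For $\beta>1$ and $\Delta>(\log n)^{1-\beta}$, the rate in (1.1) has been determined here only for the three tail types of Theorem 3.1.

**Problem.** Find the low-frequency rate in (1.1) for arbitrary tails, and determine the cost of adaptation to $s$ as a function of $\Delta$.
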